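# The largest damping that Hermite-Domain Predictor-Based Subspace Identification can identify under white excitation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much damping the Hermite-Domain Predictor-Based Subspace Identification (HD-PBSID) method can recover from a stable minimal system driven in open loop by white Gaussian noise. The record length and the number of Hermite coefficients per unit time both tend to infinity. The total damping of the identified eigenvalues is shown to be asymptotically at most an explicit constant, which is strictly below the true value. The bound holds for every fixed positive shift, every fixed or slowly growing past window, and every model order and state weighting, and it is sharp in this class. For single-input systems, every stable spectrum with less total damping is reached by a suitable weighting. Finally, in the ideal Hermite-domain model with an exact finite predictor and no state truncation, the published variance of the eigenvalue sum, multiplied by half the record length, converges to the bias of that sum.

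## I. INTRODUCTION

An uncertainty region around an identified eigenvalue is useful only if it contains the true one. A variance formula provides such a region when the systematic error is small compared with the random error. In subspace identification the systematic error is usually reduced by tuning, so it is important to know how much of it tuning can remove.

For discrete-time PBSID [1], the truncation error disappears as the past window grows, and variance expressions are available [2]. Continuous-time versions have been built on Laguerre filters [3] and, more recently, on Hermite expansions [4]. For the latter, HD-PBSID, Barbiero and Lovera [5] derive a variance formula from the whiteness of the projected innovation and convert it into eigenvalue bounds. Both [4] and [5] mention a bias, and [4] suggests tuning rules to reduce it. No theoretical bound on its size appears to be available.

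The mechanism behind the bias studied here is known. Smooth approximations of white noise lead to Stratonovich rather than Itô integrals [6], and least-squares estimates of continuous-time autoregressions depend on how derivatives are approximated [7]. Recently, [8] showed that weak-form least squares erases the whole drift of a reversible diffusion. These results treat a prescribed regression. In a subspace method, the state is itself selected from the data through many design choices.

In this paper, the best accuracy over these choices is determined for white excitation, under assumptions A1–A4 below. The quantity that governs it is the total damping $d(A)=-\operatorname{tr}A$.

1. Every weighted HD-PBSID estimate satisfies $d(\hat A)\le d(A)-\delta+o_P(1)$, where $\delta>0$ is given by noise-weighted Hankel singular values. The constant is sharp (Theorem 1). Consequently, valid uncertainty radii around the identified eigenvalues must asymptotically add up to at least $\delta$.
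2. For one input, stability and this bound are the only asymptotic constraints on the identified spectrum. The infimum of the total eigenvalue error is exactly $\delta$ (Theorem 2).
3. In the ideal setting of [5], with an exact finite predictor and no state truncation, the bias of the eigenvalue sum is asymptotically $T/2$ times the variance predicted in [5], where $T$ is the record length. With enough coefficients, subtracting this quantity gives a valid confidence interval for that sum (Theorem 3).

Sections II and III describe the problem and the estimates. Sections IV–VI derive the three results, Section VII gives examples, and Section VIII concludes. The moment estimates are proved in the Appendix.

## II. PROBLEM STATEMENT

The system is written in innovation form as
$$
\dot x=Ax+Bu+Ke,\qquad y=Cx+Du+e, \tag{1}
$$
with dimensions $n_x,n_u,n_y$. Put $m=n_u+n_y$ and
$$
\bar A=A-KC,\qquad G_0(s)=C(sI-A)^{-1}B,\qquad H(s)=I+C(sI-A)^{-1}K .
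$$

Let $h_k$ be the normalized Hermite functions. As in [4], [5], a record of length $T$ is expanded in the $n$ functions $\varphi_k(t)=\alpha^{-1/2}h_k(t/\alpha)$, $0\le k<n$, where $\alpha=T/(2\sqrt{2n-1})$. The coefficients of a signal form a matrix with $n$ columns, denoted by the same letter as the signal. Differentiation is represented by the **skew-symmetric** matrix
$$
J_{ij}=\alpha^{-1}\Big(\sqrt{(i-1)/2}\,\delta_{j,i-1}-\sqrt{i/2}\,\delta_{j,i+1}\Big),\qquad 1\le i,j\le n,
$$
which is $\tilde{\mathcal D}$ in [5]. The Hermite-domain model is
$$
xJ=Ax+Bu+Ke,\qquad y=Cx+Du+e. \tag{2}
$$

The method has a past window $p$, a shift $\beta$ and a scale $\gamma>0$. The following assumptions are used throughout.

- **A1.** $A$ and $\bar A$ are Hurwitz, and $(A,B,C)$ is minimal.
- **A2.** $u$ and $e$ are independent Gaussian white noises with intensities $I$ and $\Lambda\succ0$. Any other nonsingular input intensity can be absorbed in $B$ and $D$.
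- **A3.** The data are either *ideal* or *projected*. Ideal data solve (2), with independent $N(0,I)$ columns in $u$ and $N(0,\Lambda)$ columns in $e$. Projected data are the integrals of the stationary signals of (1) against $\varphi_k$ over $[-T/2,T/2]$.
- **A4.** The shift $\beta>0$ is arbitrary but fixed, and $p^3\varepsilon\to0$, where $\varepsilon=T^{-1/2}+T/n$.

The two kinds of data correspond to the two validation settings of [5]. Assumption A4 implies $T\to\infty$ and $n/T\to\infty$, and it allows $p$ to grow.

Define $P$, $P_e$ and $Q_0$ by
$$
\begin{gathered}
AP+PA^\top+BB^\top=0,\qquad AP_e+P_eA^\top+K\Lambda K^\top=0,\\
\bar A^\top Q_0+Q_0\bar A+C^\top\Lambda^{-1}C=0,
\end{gathered}
$$
and let $Q=(P_e+Q_0^{-1})^{-1}$. The constants of interest are
$$
d_\star=\tfrac12\operatorname{tr}\big[B^\top(P+Q^{-1})^{-1}B\big],\qquad \delta=d(A)-d_\star . \tag{3}
$$
Choose balanced coordinates, in which $P=Q=\operatorname{diag}(\sigma_1,\dots,\sigma_{n_x})$ with $\sigma_1$ largest. Then $(BB^\top)_{ii}=-2A_{ii}\sigma_i$, so
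$$
\delta=\sum_{i=1}^{n_x}\frac{|A_{ii}|}{1+\sigma_i^2}\ \ge\ \frac{d(A)}{1+\sigma_1^2}\ >0 . \tag{4}
$$
When $K=0$, the $\sigma_i$ are the Hankel singular values of $\Lambda^{-1/2}G_0$.

For an estimate of order $r\ge n_x$, the total eigenvalue error is
$$
\operatorname{err}(\hat A)=\min_\pi\sum_{i=1}^{n_x}|\lambda_{\pi(i)}(\hat A)-\lambda_i(A)| ,
$$
where $\pi$ ranges over injections. Spurious eigenvalues can thus be discarded at no cost. The problem is to find how large $d(\hat A)$, and how small $\operatorname{err}(\hat A)$, can be made.

## III. THE WEIGHTED HD-PBSID ESTIMATES

Write $\langle a,a'\rangle=aa'^\top/T$, and let $\Pi_a$ be the orthogonal projector onto the row space of $a$. A semicolon denotes vertical stacking. Put
$$
z=[u;y],\qquad \mathcal D'=(J+\beta I)/\gamma,\qquad \mathcal Z=[z\mathcal D'^{-p};\dots;z\mathcal D'^{-1}].
$$

The first step of HD-PBSID is the regression
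$$
[M_p,\dots,M_1,\hat D]=y\,[\mathcal Z;u]^\dagger , \tag{5}
$$
whose residual is denoted by $\rho$. The matrix called $\Gamma^f\mathcal K^p\mathcal Z$ in [5], with $f=p$, is then estimated by $\xi=[\xi_1;\dots;\xi_p]$, where
$$
\xi_j=\sum_{k=j}^pM_k\,z\,\mathcal D'^{-(k-j+1)} . \tag{6}
$$

A state of order $r\le pn_y$ is selected as $\hat x=W\xi$, where $W$ has $r$ independent rows. The remaining steps are
$$
\hat C=(y-\hat Du)\hat x^\dagger,\qquad \hat e=y-\hat C\hat x-\hat Du,\qquad [\hat A_W,\hat B,\hat K]=\hat xJ\,[\hat x;u;\hat e]^\dagger . \tag{7}
$$

In [4], [5], the matrix $W$ comes from a truncated singular value decomposition of $\xi$. Here $W$ is arbitrary and may depend on the data and on the true system. This includes shorter future windows, weighted decompositions and any rule for choosing the order.

## IV. DAMPING BOUND DERIVATION

Truncating the state is first shown to be unable to add damping. The damping of the untruncated estimate is then computed.

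### A. Laguerre coordinates

Let
$$
b(s)=\frac{s-\beta}{s+\beta},\qquad \ell_k(s)=\frac{\sqrt{2\beta}}{s+\beta}\,b(s)^{k-1}.
$$
The $\ell_k$ form an orthonormal basis of the Hardy space $H^2$. Put $\tilde y=y-Du$, $v=[u;\tilde y]$ and
$$
\zeta=[u\ell_1(J);\dots;u\ell_p(J);\ \tilde y\ell_1(J);\dots;\tilde y\ell_p(J)] .
$$
The matrices $\zeta$ and $\mathcal Z$ differ by an invertible left factor. The identity $s\ell_k=\sqrt{2\beta}-\beta\ell_k-2\beta\sum_{j<k}\ell_j$ gives
$$
\zeta J=F\zeta+L_uu+L_y\tilde y , \tag{8}
$$
where $\operatorname{tr}F=-\beta pm$, $\|F\|\le2\beta p$, and
$$
L_u=\sqrt{2\beta}\,[\mathbf 1_p\otimes I;\,0],\qquad L_y=\sqrt{2\beta}\,[0;\,\mathbf 1_p\otimes I].
$$

Let $\hat R=\langle\zeta,\zeta\rangle$, and let $R$ be the covariance of the corresponding stationary continuous-time filter outputs. The spectrum of $v$ is
$$
\Phi=\mathcal G\mathcal G^*,\qquad \mathcal G=\begin{bmatrix}I&0\\G_0&H\Lambda^{1/2}\end{bmatrix}.
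$$
By A1, both $\mathcal G$ and $\mathcal G^{-1}$ are bounded on the imaginary axis. Orthonormality of the $\ell_k$ therefore gives a constant $c_0$, independent of $p$ and $\beta$, such that
$$
c_0^{-1}I\preceq R\preceq c_0I. \tag{9}
$$

**Lemma 1.** *Under A1–A4,*
$$
\begin{aligned}
\|\hat R-R\|&=O_P(p^2\varepsilon), & \|\langle\zeta,u\rangle-\tfrac12L_u\|&=O_P(p^{3/2}\varepsilon),\\
\|\langle\zeta,v\rangle\|&=O_P(p^{1/2}), & \|vv^\top/n-\operatorname{diag}(I,\Lambda)\|&=O_P(n^{-1/2}+T/n).
\end{aligned}
$$

The proof is in the Appendix. The factor $\frac12$ is the Stratonovich value of the correlation between a white signal and its own filtered version.

Let $\Pi$ be the orthogonal projector onto any subspace of the row space of $\zeta$. Then $\|\langle v\Pi,v\rangle\|\le\|\hat R^{-1}\|\,\|\langle\zeta,v\rangle\|^2=O_P(p)$. Uniformly in $\Pi$, it follows that
$$
\begin{gathered}
v(I-\Pi)v^\top/n=\operatorname{diag}(I,\Lambda)+O_P(n^{-1/2}+pT/n),\\
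\|\langle\zeta,v(I-\Pi)\rangle\|=O_P(p^{1/2}).
\end{gathered} \tag{10}
$$
In particular, $[\zeta;v]$ has full row rank with probability tending to one. All algebraic statements below refer to this event. Regression (5) can be rewritten as
$$
\tilde y=\Theta\zeta+D_1u+\rho,\qquad D_1=\hat D-D=O_P(p\varepsilon), \tag{11}
$$
where the estimate of $D_1$ follows from (10) with $\Pi=\Pi_\zeta$.

The matrix $\xi$ also has full row rank. Indeed, suppose that $a^\top M_p=0$ for some $a\ne0$, and put $w=a^\top\rho\,(J+\beta I)^{-1}$. Then $w$ lies in the row space of $\mathcal Z$, which is orthogonal to $\rho$. Thus
$$
0=a^\top\rho\,w^\top=w(J+\beta I)w^\top=\beta\|w\|^2 .
$$
This gives $a^\top\rho=0$, contradicting the full rank of $[\zeta;v]$. Hence $M_p$ has full row rank, and so does the block triangular matrix that maps $\mathcal Z$ to $\xi$. All regressions in (7) are therefore well posed for every $W$.

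### B. Structure of the identified state matrix

An invertible left factor in $W$ changes $\hat A_W$ by a similarity. One may therefore assume that $\langle\hat x,\hat x\rangle=I$. Then $\hat x=V\zeta$ with $\|V\|^2\le\|\hat R^{-1}\|=O_P(1)$. Define
$$
S=\langle\hat xJ,\hat x\rangle=-S^\top,\qquad g=2\langle\hat x,u\rangle=VL_u+O_P(p^{3/2}\varepsilon).
$$
The residual $\hat e$ is orthogonal to $\hat x$. The normal equations of the last regression in (7) thus give
$$
\hat A_W=S-\tfrac12\hat Bg^\top . \tag{12}
$$

To evaluate $\hat B$, replace the regressors $[\hat x;u;\hat e]$ by $[\hat x;v]$, which have the same row space. The coefficient of $v$ becomes $[\hat B-\hat KD_1,\hat K]$. With $v^\perp=v(I-\Pi_{\hat x})$, equation (8) yields
$$
[\hat B-\hat KD_1,\ \hat K]=V[L_u,L_y]+VF\langle\zeta,v^\perp\rangle\langle v^\perp,v^\perp\rangle^{-1}.
$$
By (10), the last term is $O_P(p^{3/2}T/n)$. Hence $\|\hat K\|=O_P(p^{1/2})$, and (11) gives $\hat B=g+O_P(p^{3/2}\varepsilon)$. Substituting in (12),
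$$
\hat A_W=S-\tfrac12gg^\top+E,\qquad \operatorname{rank}E\le m,\qquad \|E\|=O_P(p^2\varepsilon), \tag{13}
$$
uniformly in $\gamma$, $r$ and $W$.

Take any sublist $\mathcal I$ of the eigenvalues of $\hat A_W$. Let $Y$ consist of the leading Schur vectors of a complex Schur form in which these eigenvalues come first. By (13),
$$
-\sum_{i\in\mathcal I}\operatorname{Re}\lambda_i(\hat A_W)=\tfrac12\|Y^*g\|_F^2+O_P(p^2\varepsilon). \tag{14}
$$
Moreover,
$$
\tfrac12\|Y^*g\|_F^2\le\tfrac12\|g\|_F^2=\frac2T\|u\Pi_{\hat x}\|_F^2\le\frac2T\|u\Pi_\xi\|_F^2=d(\hat A_I)+O_P(p^2\varepsilon), \tag{15}
$$
where the last equality is (13) for $W=I$. The identified damping is therefore twice the input power explained by the selected state, and discarding states can only lower it.

### C. Damping of the untruncated estimate

For $W=I$ one has $y=\xi_1+\hat Du+\rho$, so $\hat e=\rho$. Definition (6) gives, with $\xi_{p+1}=0$,
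$$
\xi_jJ=-\beta\xi_j+\gamma\xi_{j+1}+\gamma M_j\,[u;\ \xi_1+\hat Du+\rho]. \tag{16}
$$
The last regression in (7) thus has zero residual, and $\hat A_I$ can be read from (16).

Let $M_1^y$ be the block of $M_1$ that multiplies $y$. Comparing the coefficients of $1/s$ at infinity in the filters (5) and (11) shows that $\gamma M_1^y=\Theta L_y$. Hence
$$
\operatorname{tr}\hat A_I=-\beta pn_y+\operatorname{tr}(\Theta L_y). \tag{17}
$$

Now insert (11) in (8), multiply on the right by $\zeta^\top\hat R^{-1}/T$, and take traces. The left side is zero, being the trace of a skew-symmetric matrix times a symmetric one. Since $\langle\rho,\zeta\rangle=0$,
$$
0=-\beta pm+\operatorname{tr}(\Theta L_y)+\operatorname{tr}\big[\langle u,\zeta\rangle\hat R^{-1}(L_u+L_yD_1)\big].
$$
Combining this with (17) and Lemma 1 gives
$$
d(\hat A_I)=d_p+O_P(p^3\varepsilon),\qquad d_p:=\tfrac12\operatorname{tr}(L_u^\top R^{-1}L_u)-\beta pn_u . \tag{18}
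$$

### D. Closed-form expression

Eliminating the white input regressors leaves the Hankel operator of the system, as in the discrete-time equation-error analysis of [9].

Partition $R$ according to $(u,\tilde y)$. Its first diagonal block is $I$. Put $\Sigma=R_{22}-R_{21}R_{21}^\top$ and $l=\sqrt{2\beta}\,\mathbf 1_p\otimes I_{n_u}$. Since $l^\top l=2\beta pI$, block inversion gives
$$
d_p=\tfrac12\operatorname{tr}\big[(R_{21}l)^\top\Sigma^{-1}R_{21}l\big]. \tag{19}
$$

The orthogonal complement of $\ell_1,\dots,\ell_p$ in $H^2$ is $b^pH^2$, and $b(s)^{-p}\ell_k(s)=-\ell_{p+1-k}(-s)$. The stable part of $\ell_j(-s)G_0(s)$ is $O_j(sI-A)^{-1}B$, where $O_j=C\ell_j(-A)$. This gives the orthogonal decomposition
$$
\ell_kG_0=\sum_{j=1}^p(R_{21})_{kj}\,\ell_j-b^p\,O_{p+1-k}(sI-A)^{-1}B . \tag{20}
$$
Let $\mathcal O_p=[O_p;\dots;O_1]$. Multiplying (20) by $s$ and letting $s\to\infty$ gives the first identity below. Taking Gram matrices gives the second:
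$$
R_{21}l=\mathcal O_pB,\qquad \Sigma=\mathcal O_pP\mathcal O_p^\top+N_p .
$$
Here $N_p$ is the covariance of the stationary noise $He$ filtered by $\ell_1,\dots,\ell_p$. It is unchanged when all the filters are multiplied by the all-pass function $-b^{-p}$. Hence $N_p$ is also the covariance of the first $p$ Laguerre coefficients of $(He)(t)$, $t\ge0$, listed in reverse order.

These identities have a simple form on $L^2(0,\infty)^{n_y}$. Let $\mathcal L_p$ map a function to those Laguerre coefficients, let $\mathcal Ox=Ce^{At}x$, and let $\mathcal H$ be causal convolution with transfer function $H$. Then $\mathcal O_p=\mathcal L_p\mathcal O$.

For $t\ge0$ the stationary noise equals $\mathcal Ox_e+\mathcal He$, where $x_e$ has covariance $P_e$ and is independent of the future of $e$. Therefore
$$
\Sigma=\mathcal L_p\mathcal C\mathcal L_p^*,\qquad \mathcal C=\mathcal O(P+P_e)\mathcal O^*+\mathcal H\Lambda\mathcal H^* .
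$$
By A1, $\mathcal C$ is bounded and boundedly invertible. Denoting the columns of $B$ by $B_i$, equation (19) becomes
$$
d_p=\frac12\sum_{i=1}^{n_u}\ \max_{\psi\in\operatorname{ran}\mathcal L_p^*}\big\{2(\psi,\mathcal OB_i)-(\psi,\mathcal C\psi)\big\}. \tag{21}
$$
The spaces $\operatorname{ran}\mathcal L_p^*$ increase and have dense union. So $d_p$ increases to the unconstrained maximum, which is attained at $\psi_i=\mathcal C^{-1}\mathcal OB_i$.

To compute this maximum, note that $H(s)^{-1}C(sI-A)^{-1}=C(sI-\bar A)^{-1}$. Hence $\mathcal H^{-1}\mathcal Ox=Ce^{\bar At}x$, and $\mathcal O^*(\mathcal H\Lambda\mathcal H^*)^{-1}\mathcal O=Q_0$. The Woodbury identity gives
$$
\mathcal O^*\mathcal C^{-1}\mathcal O=(P+P_e+Q_0^{-1})^{-1}=(P+Q^{-1})^{-1}.
$$
Thus $d_p\uparrow d_\star$.

The equation $\mathcal C\psi_i=\mathcal OB_i$ also shows that $\psi_i=(\mathcal H^*)^{-1}\Lambda^{-1}Ce^{\bar At}x_i$ for some vector $x_i$. Here
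$$
\big((\mathcal H^*)^{-1}f\big)(t)=f(t)-\int_0^\infty(Ce^{\bar A\tau}K)^\top f(t+\tau)\,d\tau .
$$
This operator preserves $\operatorname{ran}\mathcal L_p^*$, which consists of $e^{-\beta t}$ times polynomials of degree less than $p$. If $(\bar A+\beta I)^p=0$, then $\psi_i$ belongs to that space, and $d_p=d_\star$.

### E. The bound

Equations (14), (15) and (18), together with Section IV-D, prove the following.

**Theorem 1.** *Assume A1–A4. The following hold uniformly over $\gamma$, the order $r$ and the weighting $W$.*

*(i) Every sublist $\mathcal I$ of the identified eigenvalues satisfies*
$$
-O_P(p^2\varepsilon)\ \le\ -\sum_{i\in\mathcal I}\operatorname{Re}\lambda_i(\hat A_W)\ \le\ d_\star+O_P(p^3\varepsilon).
$$
*Consequently, for $r\ge n_x$,*
$$
\operatorname{err}(\hat A_W)\ \ge\ \delta-O_P(p^3\varepsilon).
$$

*(ii) If the row space of $W\xi$ contains that of $u\Pi_\xi$, then $d(\hat A_W)=d_p+O_P(p^3\varepsilon)$. This holds for invertible $W$, and for a suitable $W$ at every order $n_u\le r\le pn_y$.*

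*(iii) The numbers $d_p$ increase to $d_\star$, and $d_p=d_\star$ if $(\bar A+\beta I)^p=0$. Hence $d_\star$ cannot be replaced by a smaller constant in (i).*

It follows that regions centered at the identified eigenvalues, with radii tending to zero, cover the true spectrum (with multiplicities) with probability tending to zero. No refinement of the variance calculation can change this.

*Remark 1.* The window may be chosen from the data among $1,\dots,\bar p$ if $\bar p^3\varepsilon\to0$. The moment matrices of shorter windows are submatrices of those in Lemma 1, so the theorem holds with $\bar p$ in the remainders.

*Remark 2.* In [5] it is also proposed to replace $\hat e$ in (7) by an independently generated white Gaussian sequence $e'$. Theorem 1 holds for this variant too. Conditioning on the data gives $\|\langle\zeta,e'\rangle\|=O_P(\sqrt{p/T})$ and $ve'^\top/n=O_P(n^{-1/2})$. The calculation of Section IV-B then gives $[\hat B,\hat K]=[g,0]+O_P(p^{3/2}\varepsilon)$. The additional term $-\hat K\langle e',\hat x\rangle$ in (12) is absorbed in $E$, so (13) is unchanged.

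*Remark 3.* The data themselves do determine the system. By (11) and the argument of the Appendix, $\hat D\to D$ and $\langle y(\kappa I-J)^{-1},u\rangle\to G_0(\kappa)+D/2$ in probability for every $\kappa>0$. The loss arises in the regressions (5) and (7).

## V. ATTAINABLE EIGENVALUES

Theorem 1 constrains only the signs and the sum of the real parts. For a single input, these turn out to be the only constraints.

Let $n_u=1$. Let $\mu_1,\dots,\mu_r$ be a self-conjugate list in the open left half-plane with $d_\mu=-\sum_i\mu_i<d_\star$. Choose a real controllable pair $(A_\mu,g_\mu)$ with these eigenvalues and with Gramian $I$. Then
$$
A_\mu=S_\mu-\tfrac12g_\mu g_\mu^\top,\qquad S_\mu^\top=-S_\mu,\qquad \|g_\mu\|^2=2d_\mu .
$$
Fix $d'\in(d_\mu,d_\star)$ and set
$$
\kappa=1+\frac{\|S_\mu\|}{1-d_\mu/d'},\qquad \beta=16c_0^2m\kappa .
$$
Fix $p>2(4r+2+m)$ so large that $d_p>d'$.

In this section, $\xi_0=V_0\zeta$ is an orthonormal basis of the row space of $\xi$ for $\langle\cdot,\cdot\rangle$, and $S$ and $g$ are the quantities of Section IV-B for $\hat x=\xi_0$. All statements hold with probability tending to one. In particular, $\|g\|^2>2d'$ by (13) and (18).

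### A. Availability of fast directions

The matrix $S$ has at least $4r+3$ singular values above $\kappa$. Suppose otherwise. Then there is a subspace of dimension $q\ge p-4r-2-m>p/2$ whose vectors $a$ satisfy
$$
\|Sa\|\le\kappa\|a\|,\qquad a^\top V_0[L_u,L_y]=0 .
$$
Put $w=a^\top\xi_0$. By (8), $wJ$ lies in the row space of $\zeta$. By (16), it lies in that of $[\xi;v]$. As $[\zeta;v]$ has full row rank, $wJ$ lies in the row space of $\xi$. Thus $wJ=a^\top S\xi_0$, and $\|wJ\|\le\kappa\|w\|$.

Let $\Psi=\kappa^2(\kappa^2I-J^2)^{-1}$. Jensen's inequality gives $w\Psi w^\top\ge\|w\|^2/2$. Sum this over an orthonormal basis of the subspace, and use $\|\hat R^{-1}\|\le2c_0$ and $\|\ell_k(J)\|^2\le2/\beta$:
$$
\frac q2\le\operatorname{tr}\big(\hat R^{-1}\langle\zeta\Psi,\zeta\rangle\big)\le\frac{4c_0p}{\beta}\operatorname{tr}\langle v\Psi,v\rangle .
$$
The matrix $\langle v\Psi,v\rangle$ is $\kappa/2$ times the matrix $\hat R$ for window $1$ and shift $\kappa$. Its trace is therefore at most $c_0m\kappa$, by Lemma 1 and (9). It follows that $q\le p/2$, a contradiction.

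### B. Construction of the weighting

Let $X=(I-g_\mu g_\mu^\top/\|g\|^2)^{1/2}$ and $S_1=X^{-1}S_\mu X^{-1}$, so that $\|S_1\|<\kappa$. A matrix $U_1$ with $r$ orthonormal rows is needed such that
$$
U_1g=0,\qquad U_1Sg=0,\qquad U_1SU_1^\top=S_1 . \tag{22}
$$

After an orthogonal change of basis, $S_1$ is a direct sum of $2\times2$ skew blocks and at most one scalar zero. The rows of $U_1$ are chosen one block at a time. At each step, consider the subspace orthogonal to $g$, to the rows already chosen, and to the images of all these vectors under $S$.

This subspace has codimension at most $2r$, so the compression of $S$ to it differs from $S$ by rank at most $4r$. By Section V-A, the subspace has dimension at least three and the compression has norm above $\kappa$. Its orthonormal pairs $(a,a')$ form a connected set, so $a^\top Sa'$ takes every value in $[-\kappa,\kappa]$. This supplies the next block. Any unit vector of the subspace supplies a scalar zero. Thus (22) can be met.

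Finally, put
$$
U=g_\mu g^\top/\|g\|^2+XU_1 .
$$
Since $g^\top Sg=0$, equations (22) give $UU^\top=I$, $Ug=g_\mu$ and $USU^\top=S_\mu$. For the state $\hat x=U\xi_0$, equation (13) reads $\hat A_W=A_\mu+o_P(1)$.

In particular, one may take $\mu_i=t\operatorname{Re}\lambda_i(A)+\mathrm i\operatorname{Im}\lambda_i(A)$ with $t\uparrow d_\star/d(A)$. The limiting error is then at most $(1-t)d(A)$, which decreases to $\delta$. This proves the following.

**Theorem 2.** *Assume A1–A3, $n_u=1$ and $\varepsilon\to0$. Every self-conjugate list in the open left half-plane with total damping below $d_\star$ is the limit in probability of the spectrum of $\hat A_W$, for some fixed $\beta>0$ and $p$ and some data-dependent $W$. The infimum of the limiting value of $\operatorname{err}(\hat A_W)$ over the class of Theorem 1 is exactly $\delta$, even when $r=n_x$ is imposed.*

The weighting uses the target spectrum. It establishes optimality of the lower bound and is not proposed as an algorithm.

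## VI. RELATION WITH THE ASYMPTOTIC VARIANCE

Consider ideal data with $p$ fixed and
$$
(\bar A+\beta I)^p=0,\qquad n_x=pn_y . \tag{23}
$$
Every stable single-output plant satisfies (23) for a suitable noise gain $K$, by pole placement. In this setting the innovation is exactly white, the finite predictor is exact, and the unmodified algorithm at order $n_x$ truncates nothing. Its estimate $\hat A$ is similar to $\hat A_I$.

By (2) and (23), $\tilde y=\Theta_0\zeta+e$ with $\Theta_0L_y=CK$. Also $\operatorname{tr}A=-\beta pn_y+\operatorname{tr}(CK)$. Put $\zeta^\perp=\zeta(I-\Pi_u)$ and $\tilde R=\langle\zeta^\perp,\zeta^\perp\rangle$. Equation (17) gives
$$
\operatorname{tr}\hat A-\operatorname{tr}A=\operatorname{tr}\big[\langle e,\zeta^\perp\rangle\tilde R^{-1}L_y\big]. \tag{24}
$$

The variance formula in Section IV of [5], evaluated at the estimates, can be described as follows. Let $e'$ have independent $N(0,\hat\Lambda)$ columns, with $\hat\Lambda=\hat e\hat e^\top/n$, and hold the data fixed. Perturb the coefficients in (5) by $e'[\mathcal Z;u]^\dagger$, and let $\Delta\xi$ and $\Delta\rho$ be the resulting changes. In the coordinates $\hat x=\xi$, the formula is the covariance of
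$$
[\Delta A,\Delta B,\Delta K]=(\Delta\xi\,J-\hat A\,\Delta\xi-\hat K\,\Delta\rho)\,[\xi;u;\rho]^\dagger .
$$

Identity (16) holds for all values of the coefficients. Differentiating it shows that $\Delta A$ is exactly the corresponding change of the state matrix in (16). By (17), $\operatorname{tr}\Delta A$ is thus (24) with $e'$ in place of $e$. The variance that [5] assigns to $\operatorname{tr}\hat A$ is therefore
$$
\widehat{\mathcal V}=\frac1T\operatorname{tr}\big(\hat\Lambda L_y^\top\tilde R^{-1}L_y\big). \tag{25}
$$
Combining (24) and (25) gives the exact identity
$$
\operatorname{tr}\hat A-\operatorname{tr}A-\tfrac T2\widehat{\mathcal V}=\operatorname{tr}\Big[\big(\langle e,\zeta^\perp\rangle-\tfrac12\hat\Lambda L_y^\top\big)\tilde R^{-1}L_y\Big]. \tag{26}
$$

Lemma 1, equation (10) and the independence of $e$ and $u$ give
$$
\tilde R\to R,\qquad \hat\Lambda=\Lambda+O_P(n^{-1/2}+T/n),\qquad \langle e,\zeta^\perp\rangle=\langle e,\zeta\rangle+O_P(n^{-1/2}).
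$$
The Appendix shows that
$$
\mathbb E\langle e,\zeta\rangle=\tfrac12\Lambda L_y^\top+O(1/T+T/n) \tag{27}
$$
and that, for every fixed matrix $\Xi$,
$$
\sqrt T\operatorname{tr}\big[(\langle e,\zeta\rangle-\mathbb E\langle e,\zeta\rangle)\Xi\big]\ \Rightarrow\ N\big(0,\operatorname{tr}(\Lambda\Xi^\top R\,\Xi)\big). \tag{28}
$$
Equation (27) says that the innovation, although white, is correlated with the regressors.

These estimates show that (26) tends to zero. By Theorem 1, (24) tends to $\delta$. Hence $\operatorname{tr}(\Lambda L_y^\top R^{-1}L_y)=2\delta$. Applying (28) with $\Xi=R^{-1}L_y$ completes the proof of the following.

**Theorem 3.** *Assume A1–A4, ideal data, fixed $p$ and (23). For HD-PBSID at order $n_x$, in probability,*
$$
\operatorname{tr}\hat A-\operatorname{tr}A\to\delta,\qquad \tfrac T2\widehat{\mathcal V}\to\delta .
$$
*If moreover $n/T^{3/2}\to\infty$, then*
$$
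\widehat{\mathcal V}^{-1/2}\Big(\operatorname{tr}\hat A-\tfrac T2\widehat{\mathcal V}-\operatorname{tr}A\Big)\ \Rightarrow\ N(0,1).
$$

In this setting the formula of [5] gives the right width for an interval on the eigenvalue sum, once the center is moved by $T\widehat{\mathcal V}/2$. The uncorrected center is about $\sqrt{\delta T/2}$ predicted standard deviations from the truth. The bias therefore reaches the three-standard-deviation bound near $T=18/\delta$, and it is hard to see in short, low-noise records.

## VII. EXAMPLES

For the first-order system $\dot x=-ax+Bu+Ke$, $y=x+e$, formula (3) gives
$$
d_\star=\frac{aB^2}{B^2+\Lambda(2a+K)^2}.
$$
Unmodified HD-PBSID with $p=1$ and $\beta=a+K$ converges to the eigenvalue $-d_\star$. No estimate in the class of Theorem 1 comes asymptotically closer to $-a$.

For the plant used in [5],
$$
A=\begin{bmatrix}-2&1\\0&-4\end{bmatrix},\qquad B=\begin{bmatrix}1\\1\end{bmatrix},\qquad C=\begin{bmatrix}1&0\\4&1\end{bmatrix},
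$$
take white measurement noise, so that $K=0$ and $\Lambda=\nu I$. Then
$$
P=\frac1{32}\begin{bmatrix}11&6\\6&4\end{bmatrix},\qquad Q^{-1}=\frac\nu{13}\begin{bmatrix}60&-176\\-176&544\end{bmatrix},\qquad d_\star=\frac{78+61184\nu}{13+33344\nu+16384\nu^2}.
$$
The true total damping is $6$. Table I shows that noise 40 dB below the input already makes 14% of it unrecoverable.

**Table I.** Largest identifiable damping and smallest total eigenvalue error.

| $\nu$ | $10^{-6}$ | $10^{-5}$ | $10^{-4}$ | $10^{-3}$ |
|---|---|---|---|---|
| $d_\star$ | 5.989 | 5.896 | 5.150 | 3.002 |
| $\delta$ | 0.011 | 0.104 | 0.850 | 2.998 |

The simulations in [5] use a ten-second sine sweep. That experiment lies outside A2 and A4, and the table is not a prediction for it.

## VIII. CONCLUSIONS

Under white Gaussian excitation in open loop, and in the limit A4, weighted HD-PBSID identifies a total damping of at most $d_\star<d(A)$. The constant is sharp, and for one input it determines the attainable spectra up to closure. Valid eigenvalue bounds centered at these estimates therefore cannot shrink to zero. In the ideal untruncated setting, the variance formula of [5] itself estimates the missing damping and supplies the correction for the eigenvalue sum. The corresponding constants for colored inputs, sweeps and closed-loop data are not determined here.

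## APPENDIX

Constants $c$ may depend on the system and on $\beta$, but not on $p$, $n$ or $T$. The external result used is the theorem of Götze and Tikhomirov [10]: the expected spectral distribution of the $n\times n$ Gaussian unitary ensemble is within $O(1/n)$ of the semicircle law in Kolmogorov distance. In terms of Hermite functions, it states that
$$
\sup_t\Big|\int_{-\infty}^t\Big(\sum_{k<n}h_k(\tau)^2-\frac1\pi\sqrt{(2n-\tau^2)_+}\Big)d\tau\Big|\le c . \tag{29}
$$

### A. A trace formula

Let $\mathcal P:L^2(\mathbb R)\to\mathbb R^n$ give the coefficients on $\varphi_0,\dots,\varphi_{n-1}$, and let $\partial=d/dt$. By the Hermite recurrence, $\mathcal P\partial-J^\top\mathcal P$ has rank one. The resolvent identity then shows that
$$
\mathcal P(\partial-\lambda)^{-1}-(J^\top-\lambda)^{-1}\mathcal P
$$
has rank at most one when $\operatorname{Re}\lambda\neq0$.

Let $\phi$ be a rational function of degree at most $q$ that is bounded on the imaginary axis. Factoring it into first-degree terms and telescoping gives
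$$
\operatorname{rank}\big(\mathcal P\phi(\partial)-\phi(J^\top)\mathcal P\big)\le q,\qquad \|\mathcal P\phi(\partial)-\phi(J^\top)\mathcal P\|\le2\|\phi\|_\infty . \tag{30}
$$

Suppose also that $\phi$ has real coefficients, $\|\phi\|_\infty\le c$, and $|\operatorname{Re}\phi(\mathrm i\omega)|\le cq/(1+\omega^2)$. Hermite functions are eigenfunctions of the Fourier transform, so (30) gives
$$
\operatorname{tr}\phi(J)=\int\operatorname{Re}\phi(\mathrm i\omega)\,\alpha\sum_{k<n}h_k(\alpha\omega)^2\,d\omega+O(q).
$$
The function $\operatorname{Re}\phi(\mathrm i\omega)$ is bounded and rational of degree at most $2q$, so its total variation is $O(q)$. By (29) and integration by parts, the density in the integral can be replaced, at a cost $O(q)$, by
$$
\frac T{2\pi}\big(1+O(1/n)\big)\sqrt{(1-\omega^2/\Omega^2)_+},\qquad \Omega=\frac{\sqrt{2n}}\alpha\sim\frac{4n}T .
$$
The square root differs from $1$ by at most $\min(1,\omega^2/\Omega^2)$. Hence
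$$
\frac1T\operatorname{tr}\phi(J)=\frac1{2\pi}\int\operatorname{Re}\phi(\mathrm i\omega)\,d\omega+O\Big(\frac qT+\frac{qT}n\Big). \tag{31}
$$
For stable strictly proper $\phi$, the leading term equals $\frac12\lim_{s\to\infty}s\phi(s)$.

### B. Proof of Lemma 1 for ideal data

Diagonalizing $J$ in (2) gives $v_i=\sum_jw_j\mathcal G_{ij}(J)$, where $w_1,\dots,w_m$ are independent standard Gaussian rows. Each entry of $\hat R$ or $\langle\zeta,v\rangle$ is thus a Gaussian quadratic form. Its mean is $T^{-1}\operatorname{tr}\phi(J)$, with
$$
\phi(s)=\ell_k(s)\ell_{k'}(-s)\Phi_{ij}(s)\quad\text{or}\quad\phi(s)=\ell_k(s)\Phi_{ij}(s),
$$
respectively. These functions satisfy the conditions of (31) with $q=O(p)$, because $|\ell_k(\mathrm i\omega)|^2=2\beta/(\beta^2+\omega^2)$ and $\ell_k(\mathrm i\omega)=\sqrt{2\beta}/(\mathrm i\omega)+O(k/\omega^2)$.

The leading terms in (31) are as follows.

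- For $\hat R$, they form $R$.
- For $\langle\zeta,u\rangle$, the functions are the entries of $\ell_k[I;G_0]$. These are stable and strictly proper, and they give $\frac12L_u$.
- For $\langle\zeta,v\rangle$, they are bounded uniformly in $k$. This follows by separating $\Phi(\infty)$ and applying the Cauchy–Schwarz inequality to $\ell_k(\Phi-\Phi(\infty))$.

The variance of a Gaussian quadratic form is at most twice the squared Frobenius norm of its matrix. Each form above contains a factor $\ell_k(J)$, so its variance is at most $cT^{-2}\operatorname{tr}(I-J^2)^{-1}=O(1/T)$. Every entry therefore has root-mean-square error $O(p\varepsilon)$. Summing squares over the entries proves the first three estimates.

Finally, $vv^\top/n$ has mean $\Phi(\infty)+O(T/n)$ by (31), and its entries have variance $O(1/n)$. This proves the fourth.

### C. Proof of Lemma 1 for projected data

Write the stationary signal as $v=\mathcal G(\partial)w$, with $w$ standard white noise on $\mathbb R$, and generate ideal data from $\mathcal Pw$. By (30), the whole-line coefficients of $v$ differ from the ideal data by an operator of bounded rank and norm applied to $w$. The expected squared Frobenius norm of this difference is $O(1)$.

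Restricting the integrals to $[-T/2,T/2]$ adds an error of expected squared norm at most
$$
m\|\Phi\|_\infty\sum_{k<n}\int_{|\tau|>\sqrt{2n-1}}h_k(\tau)^2\,d\tau ,
$$
which is $O(1)$ by (29). The projected and ideal matrices $v$ thus differ by $O_P(1)$ in Frobenius norm.

For ideal data, $\|v\ell_k(\pm J)\|_F$ does not depend on $k$ or on the sign, and it is $O_P(\sqrt T)$. Hence the entries of $\hat R$ and $\langle\zeta,v\rangle$ change by $O_P(T^{-1/2})$, uniformly, and $vv^\top/n$ changes by $O_P(n^{-1/2})$. These changes lie within the stated errors. ∎

### D. Proof of (27) and (28)

Let $Z(s)$ be the transfer matrix from $w$ to $\zeta$, so that $sZ(s)\to[L_u,L_y\Lambda^{1/2}]$ as $s\to\infty$. Then
$$
\operatorname{tr}(\langle e,\zeta\rangle\Xi)=\frac1T\sum_{i,j}w_j\Upsilon_{ij}(J)w_i^\top,\qquad \Upsilon(s)=[0,\Lambda^{1/2}]^\top\Xi^\top Z(s).
$$
The matrix $\Upsilon$ is stable and strictly proper, so (31) gives (27). By (31) again, $T$ times the variance of this form converges to
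$$
\frac1{2\pi}\int\big[\operatorname{tr}(\Upsilon\Upsilon^*)+\operatorname{Re}\operatorname{tr}(\Upsilon^2)\big]d\omega .
$$
The first term equals $\operatorname{tr}(\Lambda\Xi^\top R\,\Xi)$. The second vanishes, because $\Upsilon^2$ is stable and $O(s^{-2})$.

After centering and multiplication by $\sqrt T$, the form is a sum of independent centered $\chi^2_1$ variables with weights $O(T^{-1/2})$. Lyapunov's central limit theorem gives (28). ∎
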